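# Sharp estimates for the gain of dual bounds over convex envelope bounds under curvature conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the minimization of a lower semicontinuous function over a compact convex set under convex constraints, Dür (2002) gave sufficient conditions for the Lagrangean dual bound to exceed the convex envelope bound, and left open how large the difference is. For strictly convex constraints we give a necessary and sufficient condition. We then estimate the difference. If the objective becomes convex after adding τ times the constraints, weighted with multipliers of the envelope problem, then the dual bound closes at least the fraction 1/(1+τ) of the gap left by the envelope. One additional convex program achieves this fraction. The constant is sharp, and unless P = NP no polynomial-time bound guarantees a larger one, even for a separable concave quadratic on a box with one ellipsoidal constraint. For Lipschitz objectives and a strongly convex weighted sum of constraints, we determine exactly which values of the two bounds and the optimum can occur together.

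**Key words:** Nonconvex duality, Dual bounds, Convex envelopes, Hardness of approximation

## 1. Introduction

We compare two lower bounds for the problem

$$(P)\qquad \min\{f(x): x\in X,\ h_i(x)\le 0,\ i=1,\dots,m\}.$$

Throughout, $X\subset\mathbb R^n$ is convex and compact, $f,h_1,\dots,h_m:X\to\mathbb R$ are lower semicontinuous, the $h_i$ are convex, and the feasible set $F$ is nonempty. We write $h=(h_1,\dots,h_m)$, and $\|\cdot\|$ is the Euclidean norm.

Let $\varphi$ be the convex envelope of $f$ on $X$, that is, its largest convex underestimator. The two bounds are the optimal values of

$$(\bar P)\quad \min_{x\in F}\varphi(x)\qquad\text{and}\qquad (D)\quad \sup_{\lambda\in\mathbb R^m_+}\ \min_{x\in X}\{f(x)+\langle\lambda,h(x)\rangle\}.$$

Put

$$p=\min(P),\qquad c=\min(\bar P),\qquad d=\sup(D),\qquad f_0=\min_X f.$$

Then $f_0\le c\le d\le p$ (see Section 2).

For affine constraints $d=c$, by a result of Falk (1969). Dür (2002, Theorem 4) proved that $d>c$ if $f$ is strictly concave, the $h_i$ are strictly convex and continuously differentiable, Slater's condition holds, $c<p$, and $\varphi$ is constant on no segment of $X$. She noted that the last hypothesis may be replaced by $c>f_0$. She also asked for an estimate of $d-c$, and suggested concave quadratic objectives as a case where one might be found.

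Several later results are related. Lemaréchal and Renaud (2001) compare duality gaps through convexified primal problems. Anstreicher (2012) shows that, in quadratically constrained quadratic programming, taking envelopes separately is dominated by a joint convexification. Ye (1999) and Tseng (2003) prove approximation ratios for semidefinite relaxations under ellipsoidal constraints, but do not measure them against the envelope bound. Park and Boyd (2018) estimate the gain of a Lagrangean bound over the continuous relaxation in integer convex quadratic minimization. We know of no earlier answer to Dür's question.

Our answer uses information that is available once $(\bar P)$ has been solved.

DEFINITION 1. *A vector $\bar\lambda\in\mathbb R^m_+$ is a multiplier of $(\bar P)$ if the function $H=\langle\bar\lambda,h\rangle$ satisfies*

$$\varphi+H\ge c\quad\text{on }X. \tag{1}$$

*A number $\tau\ge0$ is a curvature ratio of $(P)$ if $f+\tau H$ is convex on $X$ for some multiplier.*

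Multipliers exist under Slater's condition, that is, if some point of $X$ satisfies all constraints strictly; see Geoffrion (1971).

EXAMPLE 2. Dür's example is $X=[-2,3]$, $f(x)=-x^2$, $h(x)=x^2-x-2$. Here $\varphi(x)=-x-6$, $c=-8$ and $p=-4$. We have

$$\varphi+\tfrac13h=-8+\tfrac13(x-2)^2,\qquad f+\tfrac43h=-4+\tfrac13(x-2)^2 .$$

By the first identity $\bar\lambda=1/3$ is a multiplier. Since $f+h$ is affine, $\tau=3$ is a curvature ratio. The second identity gives $d=-4$. (The value $-4.2$ reported by Dür belongs to $\lambda=6/5$, which is not dual optimal.)

Section 2 collects the facts on duality that we need. Section 3 characterizes the inequality $d>c$ for strictly convex constraints. Section 4 proves the sharp estimate $d-c\ge(p-c)/(1+\tau)$ for problems with curvature ratio $\tau$, together with a counterpart for nonsmooth objectives. Section 5 shows that $1/(1+\tau)$ is also the exact threshold for polynomial-time bounds on a class of concave quadratic problems, unless P = NP.

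## 2. Preliminaries on nonconvex duality

A *mixture* is a random vector $\xi$ that takes finitely many values in $X$, each with positive probability. It is *admissible* if $\mathbb E\,h(\xi)\le0$.

The following description of the dual value is classical; see Magnanti, Shapiro and Wagner (1976) and Lemaréchal and Renaud (2001). We include a proof because we need attainment without continuity or a constraint qualification.

LEMMA 3. *We have $d=\min\{\mathbb E f(\xi):\xi\text{ admissible}\}$, and the minimum is attained.*

*Proof.* The convex set

$$C=\operatorname{conv}\{(f(x),h(x)):x\in X\}+\mathbb R^{m+1}_+$$

is closed by Lemma 13 in the appendix. A point $(r,0)$ lies in $C$ exactly when $r\ge\mathbb Ef(\xi)$ for some admissible $\xi$. Since $F\neq\emptyset$ and $f\ge f_0$, the minimum exists. Call it $\gamma$.

For admissible $\xi$ and $\lambda\ge0$,

$$\min_X\{f+\langle\lambda,h\rangle\}\le \mathbb Ef(\xi)+\langle\lambda,\mathbb Eh(\xi)\rangle\le\mathbb Ef(\xi).$$

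Hence $d\le\gamma$.

Let $r<\gamma$. Strict separation of $(r,0)$ from $C$ gives $(\lambda_0,\lambda)\ge0$ with

$$\lambda_0r<\inf\{\lambda_0w_0+\langle\lambda,w\rangle:(w_0,w)\in C\}.$$

As $(\gamma,0)\in C$, we have $\lambda_0>0$. Dividing by $\lambda_0$ shows that $d>r$. □

A mixture attaining the minimum will be called *optimal*. The next lemma compares both $p-d$ and $d-c$ with defects in Jensen's inequality for the same mixture.

LEMMA 4. *Let $\xi$ be an optimal mixture and $y=\mathbb E\xi$. Then $y\in F$, $c\le\varphi(y)\le d$, and*

$$p-d\le f(y)-\mathbb Ef(\xi). \tag{2}$$

*For every multiplier of $(\bar P)$,*

$$d-c\ \ge\ \big[\mathbb EH(\xi)-H(y)\big]+\big[\varphi(y)+H(y)-c\big], \tag{3}$$

*and both brackets are nonnegative.*

*Proof.* Jensen's inequality gives $h(y)\le\mathbb Eh(\xi)\le0$ and $\varphi(y)\le\mathbb E\varphi(\xi)\le\mathbb Ef(\xi)=d$. Thus $y\in F$, so $\varphi(y)\ge c$ and $f(y)\ge p$. The latter is (2).

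Since $\mathbb EH(\xi)\le0$, we have $d\ge\varphi(y)+\mathbb EH(\xi)$, which is (3). The brackets are nonnegative by Jensen's inequality and (1). □

The constant $f_0$ is a convex underestimator of $f$, so $f_0\le c$. Every feasible point is an admissible mixture, so $d\le p$.

We shall also use the equality case of Jensen's inequality. Let $Z$ be the convex hull of the values of a mixture $\xi$, and let $g$ be convex on $Z$. Then

$$\mathbb Eg(\xi)=g(\mathbb E\xi)\quad\Longrightarrow\quad g\text{ is affine on }Z. \tag{4}$$

Indeed, $\mathbb E\xi$ lies in the relative interior of $Z$, so some affine function $\ell\le g$ on $Z$ agrees with $g$ at this point. The equality in (4) forces $g=\ell$ at every value of $\xi$. Convexity then gives $g\le\ell$ on $Z$.

## 3. Exactly when is the dual bound better?

Let $M$ be the set of minimizers of $f$ on $X$. It is nonempty and compact.

THEOREM 5. *(a) Suppose that $f$ is convex on every segment of $X$ on which some $h_i$ is affine. (This holds for every $f$ if all $h_i$ are strictly convex.) Then $d>c$ if and only if $c<p$ and*

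$$\text{there is }w\in\mathbb R^m_+\text{ with }\langle w,h(x)\rangle>0\text{ for all }x\in M. \tag{5}$$

*(b) Suppose instead that $(\bar P)$ has a multiplier such that $f$ is convex on every segment of $X$ on which $H$ is affine. Then $d>c$ if and only if $c<p$.*

*Proof.* By Lemma 3, $d=f_0$ exactly when some admissible mixture has all its values in $M$. This means that $0\in\operatorname{conv}h(M)+\mathbb R^m_+$. That set is closed by Lemma 13, so the separation theorem gives

$$d>f_0\iff(5). \tag{6}$$

If $d>c$, then $p>c$ and $d>f_0$. This proves necessity in both parts.

For sufficiency, assume that $c=d<p$. Let $\xi$ be an optimal mixture, $y$ its mean, and $Z$ the convex hull of its values. By (2), $f$ is not convex on $Z$. Hence it fails to be convex on some segment of $Z$.

In case (b), (3) gives $\mathbb EH(\xi)=H(y)$. By (4), $H$ is affine on $Z$, contrary to the hypothesis.

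In case (a), no $h_i$ is affine on $Z$. By (4), $h_i(y)<\mathbb Eh_i(\xi)\le0$ for all $i$. Take $x_0\in M$. By convexity, $(1-s)y+sx_0$ is feasible for small $s>0$. Lemma 4 gives $\varphi(y)=c$, and therefore

$$c\le\varphi((1-s)y+sx_0)\le(1-s)c+sf_0 .$$

Thus $d=c=f_0$, and (5) fails by (6). □

Condition (5) says that a single aggregated constraint cuts off all minimizers of $f$ on $X$. It is often automatic.

COROLLARY 6. *Let all $h_i$ be strictly convex. Suppose that $m=1$, or that $M$ is a single point, or that $c>f_0$. Then $d>c$ if and only if $c<p$.*

*Proof.* Let $c<p$. Then no point of $M$ is feasible. In the first two cases, (5) therefore holds with a unit vector $w$. In the third case it follows from $d\ge c>f_0$ and (6). □

Since $\varphi=f_0$ on $\operatorname{conv}M$, Dür's hypothesis that $\varphi$ is constant on no segment forces $M$ to be a single point. Corollary 6 thus contains both her theorem and her variant with $c>f_0$. It needs neither concavity, nor differentiability, nor Slater's condition.

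With two constraints, (5) cannot be omitted.

EXAMPLE 7. Let $X=[-1,1]$, $f(x)=-x^2$ and $h_{1,2}(x)=x^2\pm x-1$. The mixture with equal weights on $\pm1$ is admissible, so $c=d=-1$. Neither point is feasible, so $p>-1$.

## 4. How much is gained?

Given a curvature ratio $\tau$ and a corresponding multiplier, define the convex function

$$\psi=\frac{(f+\tau H)+\tau\varphi}{1+\tau}$$

and the bound

$$b=\min_{x\in F}\psi(x). \tag{7}$$

Problem (7) is a convex program with the same feasible set as $(\bar P)$.

THEOREM 8. *Let $\tau$ be a curvature ratio of $(P)$, and let $z$ solve (7). Then*

$$b\le d\le p\le f(z)\le c+(1+\tau)(b-c).$$

*In particular,*

$$\frac{p-c}{1+\tau}\ \le\ b-c\ \le\ d-c\ \le\ (1+\tau)(b-c). \tag{8}$$

*Proof.* Since $\varphi\le f$, we have $\psi\le f+\frac{\tau}{1+\tau}H$. Let $\xi$ be an optimal mixture. Its mean is feasible and $\psi$ is convex, so

$$b\le\psi(\mathbb E\xi)\le\mathbb E\psi(\xi)\le\mathbb Ef(\xi)+\frac{\tau}{1+\tau}\,\mathbb EH(\xi)\le d. \tag{9}$$

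Grouping the terms of $\psi$ differently and using (1), we get

$$(1+\tau)b=f(z)+\tau\big(\varphi(z)+H(z)\big)\ge f(z)+\tau c.$$

Finally, $f(z)\ge p$ because $z$ is feasible. □

Thus one further convex program determines $d-c$ within the factor $1+\tau$. It also secures the guaranteed gain without any evaluation of the dual objective, which would require a global minimization. The proof remains valid if $\varphi$ is replaced by any lower semicontinuous convex underestimator of $f$, provided that $c$ and $\bar\lambda$ refer to that underestimator.

The next statement includes the concave quadratic case proposed by Dür.

COROLLARY 9. *Assume Slater's condition and $c>f_0$, and let $\bar\lambda$ be a multiplier of $(\bar P)$.*

*(a) Let $f$ and the $h_i$ be quadratic, with Hessians $-Q$ and $Q_i\succ0$. Then (8) holds with*

$$\tau=\max\Big\{0,\ \lambda_{\max}\Big(\big(\textstyle\sum_i\bar\lambda_iQ_i\big)^{-1}Q\Big)\Big\}.$$

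*(b) Let $f+G\|\cdot\|^2$ and all $h_i-\sigma\|\cdot\|^2$ be convex, where $G,\sigma>0$. Then (8) holds with $\tau=G/(\sigma\|\bar\lambda\|_1)$, and for every $x_0\in M$,*

$$\tau\le\frac{G\,\max_ih_i(x_0)}{\sigma\,(c-f_0)} .$$

*Proof.* Applying (1) at $x_0\in M$ gives

$$0<c-f_0\le H(x_0)\le\|\bar\lambda\|_1\max_ih_i(x_0).$$

Hence $\bar\lambda\ne0$, and the last inequality of (b) follows. In both cases the stated $\tau$ makes $f+\tau H$ convex. □

In Example 2 we find $\psi(x)=-x-5$ and $b=-7$, so the last inequality in (8) is an equality. The lower estimate for $d-c$ is sharp for every $\tau>0$, already with one variable and one constraint.

EXAMPLE 10. Let $0<s<\min\{1,\tau/2\}$ and $\beta=\tau-2s$. Take

$$X=[0,1],\qquad f(x)=-x^2,\qquad h(x)=(x-s)^2+\tau(x-s)=x^2+\beta x-s(s+\beta).$$

Then $F=[0,s]$, $\varphi(x)=-x$, $c=-s$ and $p=-s^2$. Since $\varphi+h/\tau=c+(x-s)^2/\tau$, the number $1/\tau$ is a multiplier. As $f+h$ is affine, $\tau$ is a curvature ratio.

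The mixture on $\{0,1\}$ with weight $s(s+\beta)/(1+\beta)$ at $1$ is admissible. Hence $d\le-s(s+\beta)/(1+\beta)$, and

$$\frac{d-c}{p-c}\le\frac1{1+\tau-2s}\ \longrightarrow\ \frac1{1+\tau}\qquad(s\to0).$$

A concave objective with a kink may have no curvature ratio. To cover such objectives, write $\operatorname{Var}\xi=\mathbb E\|\xi-\mathbb E\xi\|^2$ and consider the condition

$$f(\mathbb E\xi)-\mathbb Ef(\xi)\le G\,(\operatorname{Var}\xi)^{\alpha/2}\quad\text{for all mixtures }\xi. \tag{10}$$

It holds with $\alpha=2$ if $f+G\|\cdot\|^2$ is convex, and with $\alpha=1$ if $f$ is $G$-Lipschitz on $X$. A finite concave function on $\mathbb R^n$ is Lipschitz on $X$, so every objective in Dür's theorem is covered.

THEOREM 11. *Fix $\alpha\in[1,2]$ and $G,\kappa>0$.*

*(a) Suppose that (10) holds and that $H-\kappa\|\cdot\|^2$ is convex for some multiplier of $(\bar P)$. Then either $c=d=p$ or*

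$$c<d\le p<d+G\Big(\frac{d-c}{\kappa}\Big)^{\alpha/2}. \tag{11}$$

*(b) Every triple of real numbers satisfying (11) arises from a problem that meets the hypotheses of (a). One can take $n=m=2$, a concave objective, and two disc constraints satisfying Slater's condition.*

*Proof.* (a) Let $\xi$ be an optimal mixture with mean $y$ and variance $V$. If $V=0$, then $p=d$ by (2), and one of the two alternatives holds.

Let $V>0$. Then $\mathbb EH(\xi)-H(y)\ge\kappa V>0$, so $H(y)<0$. Let $\bar x$ solve $(\bar P)$. By (1) and feasibility, $H(\bar x)=0$, so $y\ne\bar x$. Moreover, $\bar x$ minimizes the strictly convex function $\varphi+H$ on $X$, with value $c$. The second bracket in (3) is therefore positive, and $d-c>\kappa V$. By (2) and (10), $p-d\le GV^{\alpha/2}$. Together these give (11).

(b) Let $(c^*,d^*,p^*)$ satisfy (11), and put $r=\sqrt{(d^*-c^*)/\kappa}$. Choose $a\in(r/\sqrt2,r)$ with $Ga^\alpha>p^*-d^*$. Define $s\in(0,a]$ by $G(a^\alpha-s^\alpha)=p^*-d^*$, and set

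$$\bar t=\sqrt{r^2-a^2},\qquad B=\frac{\kappa(a^2-\bar t^{\,2})}{\bar t},\qquad K=\frac{\kappa(a^2-s^2)}{s},\qquad S=B+2\kappa\bar t=\frac{\kappa r^2}{\bar t}.$$

Then $B>0$ and $K\ge0$. Define $a_1>a$ by $Ga_1^\alpha=Ga^\alpha+2S\bar t$. In the variables $(u,t)$, take

$$X=\operatorname{conv}\{(\pm a,0),(\pm a_1,2\bar t)\},$$

$$f(u,t)=d^*+G(a^\alpha-|u|^\alpha),\qquad h_{1,2}(u,t)=\kappa(u^2+t^2-a^2)+Bt\pm Ku.$$

The origin is a Slater point. Condition (10) holds because

$$\mathbb E|u|^\alpha\le\big((\mathbb Eu)^2+\operatorname{Var}u\big)^{\alpha/2}\le|\mathbb Eu|^\alpha+(\operatorname{Var}u)^{\alpha/2}.$$

The concave function $f$ agrees with the affine function $d^*-St$ at all vertices of $X$. Hence $\varphi=d^*-St$. For $H=(h_1+h_2)/2$, the function $H-\kappa\|\cdot\|^2$ is affine, and

$$\varphi+H=c^*+\kappa u^2+\kappa(t-\bar t)^2.$$

The point $(0,\bar t)$ is feasible and $\varphi(0,\bar t)=c^*$. Thus $c=c^*$, and $(1/2,1/2)$ is a multiplier.

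Every feasible point satisfies $\kappa u^2+K|u|\le\kappa a^2$, that is, $|u|\le s$. The point $(s,0)$ is feasible. Thus $p=p^*$.

Every admissible mixture has $\mathbb EH\le0$. This gives $\mathbb Eu^2\le a^2$, hence $\mathbb E|u|^\alpha\le a^\alpha$ and $\mathbb Ef\ge d^*$. The mixture with equal weights on $(\pm a,0)$ is admissible and gives equality. Thus $d=d^*$. □

Under the hypotheses of (a), no restriction on $c,d,p$ beyond (11) is therefore valid when $c<p$. Since one of $d-c$ and $p-d$ is at least $(p-c)/2$, we also obtain the explicit estimate

$$d-c\ \ge\ \min\Big\{\frac{p-c}2,\ \kappa\Big(\frac{p-c}{2G}\Big)^{2/\alpha}\Big\}.$$

## 5. Can a polynomial-time bound gain more?

Example 10 limits only the dual bound. It leaves open whether another tractable bound closes more of the gap $p-c$, and whether $d$ can be approached more closely than by (7). We now rule out both in the worst case, unless P = NP.

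Fix a rational $\tau>0$. Let $\mathcal Q_\tau$ be the class of problems $(P)$ with rational data such that

- $X$ is a full-dimensional box and $f+\|\cdot\|^2$ is affine;
- $m=1$, $h$ is a strictly convex quadratic, and Slater's condition holds;
- $f_0<c<p$, and $\tau$ is a curvature ratio.

These problems satisfy Dür's hypotheses in the variant with $c>f_0$. Their envelope $\varphi$ is affine, being a sum of univariate secants.

Below, an algorithm receives a problem in $\mathcal Q_\tau$ and a rational tolerance $\eta>0$, both encoded in binary.

THEOREM 12. *(a) There is a polynomial-time algorithm that returns a number $\ell$ with*

$$c+\frac{p-c}{1+\tau}-\eta\ \le\ \ell\ \le\ d.$$

*(b) Let $1/(1+\tau)<\theta\le1$. Unless P = NP, there is no polynomial-time algorithm that always returns a number $\ell$ with*

$$c+\theta\,(d-c)-\eta\ \le\ \ell\ \le\ p. \tag{12}$$

Since $d\le p$, part (b) also excludes closing the fraction $\theta$ of $p-c$.

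*Proof.* (a) Let $x^\top Qx$ be the quadratic part of $h$. The function $f+\nu h$ is convex exactly when $\nu\ge\nu_0:=1/\lambda_{\min}(Q)$. Hence $\nu_0\le\tau\bar\lambda$ for a multiplier belonging to $\tau$.

Compute a rational $D\ge\max_X|h|$ from the coefficients. By bisection with exact tests of semidefiniteness, find a rational $\nu\in[\nu_0,\nu_0+\eta/(2D)]$. The function

$$\psi_\nu=\frac{f+\nu h+\tau\varphi}{1+\tau}$$

is a rational convex quadratic, and $\psi_\nu\le f+\frac{\nu}{1+\tau}h$. As in (9), $\min_F\psi_\nu\le d$. On $F$ we have $\nu h\ge\nu_0h-\eta/2\ge\tau\bar\lambda h-\eta/2$. Therefore $\min_F\psi_\nu\ge b-\eta/2$.

Minimizing $h$ over $X$ is a convex quadratic program, and it yields a rational Slater point in polynomial time. From this point we obtain a ball in $F$ whose centre and radius have polynomial encoding length. The ellipsoid method (Grötschel, Lovász and Schrijver, 1988) thus approximates $\min_F\psi_\nu$ from below within $\eta/2$ in polynomial time. Now apply (8).

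(b) Since $\theta>(1-\theta)/\tau$, we can fix a rational $\delta\in(0,1/9)$ with

$$\gamma:=\theta(1-9\delta)-\frac{(1-\theta)(1+\delta)^2}{\tau}>0.$$

Fix a rational $\eta\in(0,\gamma)$. Let $(A,v,N)$ be an input of the decision problem in Lemma 14 of the appendix, where $A$ has $k$ columns. Put

$$R=(1+\delta)N,\qquad K=R/\delta^3,\qquad B=2(1+\tau)K,\qquad T=(1+\delta)B/\tau.$$

On $X=[0,1]^k\times[0,T]$ define

$$f(x,t)=\sum_{j=1}^kx_j(1-x_j)-t^2,\qquad h(x,t)=\|x\|^2+K\|Ax-v\|^2+Kt^2+Bt-R.$$

These data have polynomial size.

We first check that the problem lies in $\mathcal Q_\tau$. Let

$$\rho=\min\{\|x\|^2+K\|Ax-v\|^2:x\in[0,1]^k\}.$$

The assumption on the input in Lemma 14 gives $0\le\rho\le N<R$, so Slater's condition holds. Let $\bar t$ be the positive root of $Kt^2+Bt=R-\rho$. Then $0<\bar t\le R/B<1<T$, and $\bar t$ is the largest feasible value of $t$. As $\varphi(x,t)=-Tt$, we get

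$$c=-T\bar t\ \ge\ -\frac{TR}{B}=-\frac{(1+\delta)^2N}{\tau}, \tag{13}$$

and $f_0=-T^2<c<-\bar t^{\,2}\le p$.

Moreover, on $X$,

$$h(x,t)\ge K(t^2-\bar t^{\,2})+B(t-\bar t)\ge(2K\bar t+B)(t-\bar t).$$

Hence $\bar\lambda=T/(2K\bar t+B)$ satisfies (1). From $2K\bar t\le2KR/B\le R\le\delta B$ we obtain $\tau\bar\lambda\ge1$. Both $h$ and $f+h$ are convex, so $f+\tau\bar\lambda h$ is convex. The problem therefore lies in $\mathcal Q_\tau$.

Now let $\ell$ satisfy (12). In the yes case of Lemma 14, the binary solution $x$ gives a feasible point $(x,0)$ with $f(x,0)=0$. Hence $\ell\le p\le0$.

In the no case, we use $\delta K\ge1$ to get

$$f+\delta h\ \ge\ \sum_jx_j(1-x_j)+\delta K\|Ax-v\|^2-\delta R\quad\text{on }X.$$

If $\|Ax-v\|\le\delta$, the right side is at least $(1-7\delta)N-\delta R\ge(1-9\delta)N$. Otherwise it is at least $\delta^3K-\delta R=(1-\delta^2)N\ge(1-9\delta)N$. Taking $\lambda=\delta$ in $(D)$ thus gives $d\ge(1-9\delta)N$. Together with (13),

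$$\ell\ge\theta d+(1-\theta)c-\eta\ge\gamma N-\eta>0.$$

The sign of $\ell$ distinguishes the two cases, so P = NP by Lemma 14. □

The estimates of Section 4 draw on the curvature of the constraints that carry a positive multiplier. If $f$ is nonconvex and zero is the only multiplier, they do not apply. For strictly convex constraints, Theorem 5 still decides in that case whether the dual bound is better.

## Appendix

The first lemma is a standard compactness argument, used in Sections 2 and 3.

LEMMA 13. *Let $Y\subset\mathbb R^n$ be nonempty and compact, and let $g:Y\to\mathbb R^k$ have lower semicontinuous components. Then $\operatorname{conv}g(Y)+\mathbb R^k_+$ is closed.*

*Proof.* Let $w^l\to w$ be a sequence in this set. By Carathéodory's theorem, $w^l\ge\sum_{j=0}^k\mu_j^lg(x_j^l)$ with convex weights $\mu_j^l$ and points $x^l_j\in Y$. Along a subsequence, $\mu_j^l\to\mu_j$ and $x_j^l\to x_j$.

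The components of $g$ are lower semicontinuous and bounded below. Hence $\liminf_l\mu_j^lg(x_j^l)\ge\mu_jg(x_j)$ componentwise, also when $\mu_j=0$. It follows that $w\ge\sum_j\mu_jg(x_j)$. □

Applied to $g(x)=(f(x),x,-x)$, the lemma shows that the convex hull of the epigraph of $f$ is closed. Thus $\varphi$ is lower semicontinuous, and the minima in $(\bar P)$ and (7) are attained.

The second lemma rests on the hardness of Label Cover. An instance consists of a bipartite graph with sides $U,W$ and a nonempty edge set, label sets $\Sigma_U,\Sigma_W$, and a map $\pi_e:\Sigma_U\to\Sigma_W$ for each edge $e$. All vertices on the same side have the same degree. A labelling satisfies $e=(u,w)$ if $\pi_e$ sends the label of $u$ to the label of $w$.

We use the following consequence of the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998); see Feige (1998) for the regular starting instances.

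*For every $\delta>0$ there are finite label sets for which it is NP-hard to distinguish instances where some labelling satisfies all edges from instances where every labelling satisfies at most the fraction $\delta$ of the edges.*

The idea of turning such two-prover games into quadratic programs appears in Feige and Lovász (1992) and Bellare and Rogaway (1995). We need the following version.

LEMMA 14. *Fix a rational $\delta\in(0,1/9)$. Consider inputs consisting of an integer matrix $A$ with $k$ columns, an integer vector $v$ and a positive integer $N$, such that $Ax=v$ has a solution $x\in[0,1]^k$ with $\|x\|^2\le N$. Unless P = NP, no polynomial-time algorithm distinguishes the following cases.*

*Yes: $Ax=v$ has a solution $x\in\{0,1\}^k$ with $\|x\|^2=N$.*

*No: every $x\in[0,1]^k$ with $\|Ax-v\|\le\delta$ satisfies $\sum_jx_j(1-x_j)\ge(1-7\delta)N$.*

*Proof.* Given a Label Cover instance for $\delta$, let $N=|U|+|W|$. Introduce one variable for each vertex and each of its labels. Let $Ax=v$ consist of the equations

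$$\sum_{i\in\Sigma_U}x_{u,i}=1,\qquad\sum_{j\in\Sigma_W}x_{w,j}=1,\qquad x_{w,j}=\sum_{i\in\pi_e^{-1}(j)}x_{u,i},$$

the first two for all vertices, and the last for all edges $e=(u,w)$ and all $j\in\Sigma_W$.

A labelling that satisfies all edges gives a binary solution with $\|x\|^2=N$. We may therefore reject the instance if the system has no solution in $[0,1]^k$, which is checked by linear programming. Otherwise any such solution has coordinate sum $N$, and hence $\|x\|^2\le N$, as required of the input.

Suppose that every labelling satisfies at most the fraction $\delta$ of the edges. Let $x\in[0,1]^k$ with $\|Ax-v\|\le\delta$, so that each equation holds within $\delta$. The sums $s_u=\sum_ix_{u,i}$ and $s_w=\sum_jx_{w,j}$ then lie in $[1-\delta,1+\delta]$.

Label the vertices independently, with probabilities $x_{u,i}/s_u$ and $x_{w,j}/s_w$. The edge $e=(u,w)$ is satisfied with probability $q_e/(s_us_w)\ge q_e/4$, where

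$$q_e=\sum_ix_{u,i}\,x_{w,\pi_e(i)}.$$

The average of $q_e$ over the edges is thus at most $4\delta$.

The edge equations give $x_{u,i}\le x_{w,\pi_e(i)}+\delta$ and $x_{w,j}\le\sum_{i\in\pi_e^{-1}(j)}x_{u,i}+\delta$. Multiplying by $x_{u,i}$ and $x_{w,j}$ respectively, and summing over the labels, yields

$$\sum_ix_{u,i}^2\le q_e+2\delta,\qquad\sum_jx_{w,j}^2\le q_e+2\delta.$$

Averaging over the edges and using regularity, we obtain $\|x\|^2\le6\delta|U|+6\delta|W|=6\delta N$. The coordinates of $x$ sum to at least $(1-\delta)N$, which gives the inequality of the no case. □
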